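\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exact rate of maximum likelihood drift estimation]{Exact rate of maximum likelihood drift estimation for Gaussian processes with stationary increments}
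\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximum likelihood estimator of $\theta$ in the model $X_t=\theta t+B_t$, $t\in[0,T]$, with a Gaussian noise $B$ having stationary increments. Under one entropy condition on the spectral measure at frequency zero, and with no condition at other frequencies, we find the order of its variance. If the spectral function varies regularly at zero, we find the exact asymptotics, give a necessary and sufficient condition for it to depend on the low frequencies only, and sharpen strong consistency to a law of the iterated logarithm. We also determine exactly when a weighted mean of fixed shape is asymptotically efficient. The bound in the entropy condition cannot be replaced by any function tending to infinity. The rates are obtained for both continuous and discrete observations.
\end{abstract}

\maketitle

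\section{Introduction}

We consider the process
\begin{equation}\label{eq:model}
X_t=\theta t+B_t,
\end{equation}
in which the drift $\theta\in\R$ is unknown and the noise $B$ is a centered, mean-square continuous Gaussian process with stationary increments, $B_0=0$. For fractional Brownian motion the maximum likelihood estimator (MLE) $\hat\theta_T$ is explicit, see \citet{NVV}. For a general noise, \citet{MRS17} expressed the likelihood through a solution $h_T\in L_2[0,T]$ of an integral equation, assumed to be solvable. They proved that $\hat\theta_T$ is strongly consistent if the covariances of the increments tend to zero. The last condition is relaxed to $\liminf t^{-2}\ME B_t^2=0$ in \citet{MRS18}, and \citet{MRY} compute $h_T$ for a sum of two fractional Brownian motions. The general theorems leave the variance $\sigma_T^2=(\int_0^Th_T\,dt)^{-1}$ implicit, so they do not give the exact rate of convergence.

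The same variance appears in best linear unbiased estimation of the mean of a stationary process. Its asymptotics was found by \citet{Gre54} for positive continuous spectral densities, by \citet{Vit} for a zero of second order, and by \citet{Ade} for densities $|\lambda|^{\beta-1}L(\lambda)$ with $0<L(0)<\infty$. See also \citet{ST88} and the recent survey \citet{Gin}, which includes continuous time.

In analytic terms, $\sigma_T^2$ is a Christoffel function. \citet{MNT} and \citet{Tot} obtained its asymptotics at Lebesgue points under Szeg\H{o}-type conditions; continuous analogues are due to \citet{Gub} and \citet{Eic}. \citet{DT} treat regular measures whose density is a power times a continuous function, and \citet{MT} give the order for doubling weights. \citet{ELW} show that regular variation of the measure is equivalent to the existence of a scaling limit of the reproducing kernel. Their scale is expressed through the Christoffel function itself, so its dependence on $T$ is left open.

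We determine this dependence. Let $\mu$ be the spectral measure of the noise and $F(r)=\mu([-r,r])$. Our standing condition, Assumption~\ref{a1}, says that the average mass $F(r)/(2r)$ is at most a constant times the geometric mean of the spectral density over $[-r,r]$, for small $r$. It allows oscillating densities and singular components, and it does not restrict $\mu$ away from zero. Under this condition Theorem~\ref{th:main} gives the order of $\sigma_T^2$. If $F$ varies regularly with index $\beta>0$, it gives the exact asymptotics. In particular,
\begin{equation}\label{eq:rate}
\sigma_T^2\sim c_\beta F(1/T),\qquad c_\beta=4^\beta\,\Gamma(1+\beta/2)^2,
\end{equation}
holds if and only if the Fisher information about the transient drift $1-e^{-t}$ grows subexponentially. In that case strong consistency is sharpened to a law of the iterated logarithm. No integral equation has to be solvable.

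Two further results show that the hypotheses are the right ones. By Theorem~\ref{th:weights}, regular variation and subexponential growth are both necessary for a weighted mean of fixed shape to be asymptotically efficient. For $X_T/T$ this is a converse to Grenander's theorem. By Example~\ref{ex:sharp}, formula \eqref{eq:rate} can fail if the constant in Assumption~\ref{a1} is allowed to grow, however slowly. We do not claim that Assumption~\ref{a1} is necessary for each individual noise, and the index $\beta=0$ is not covered.

Section~\ref{sec:cont} treats continuous observations. In Section~\ref{sec:discr} the discrete scheme is reduced to the continuous one.

\section{Estimation by continuous observations}\label{sec:cont}

Let $X$ be observed on $[0,T]$, $T\ge1$. The letters $c,C$ denote positive constants that may change from line to line. We write $z=x+iy$ and $\C_+=\{y>0\}$.

\subsection{Likelihood function and the estimator}

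Let $V_T$ be the space of complex functions of bounded variation on $[0,T]$, and let $\hat g(z)=\int e^{izt}g(t)\,dt$. The spectral measure $\mu$ of $B$ is symmetric and satisfies $\int(1+\lambda^2)^{-1}d\mu<\infty$ and
\[
\ME\Bigl|\int_0^Tg\,dB\Bigr|^2=\|\hat g\|^2:=\int_\R|\hat g|^2\,d\mu,\qquad g\in V_T .
\]
Every symmetric measure with this integrability corresponds to some $B$. Put
\[
I_T(y)=\sup\bigl\{|\hat g(iy)|^2:\ g\in V_T,\ \|\hat g\|\le1\bigr\},\quad y\ge0,
\qquad \sigma_T^2=1/I_T(0).
\]
The supremum may be infinite, and it does not change if only real step functions are used. It is the Fisher information about the coefficient of the drift $\int_0^te^{-ys}ds$.

The next statement is classical in substance \citep{Gre50}. The independence of increments that it contains was used by \citet{MRS17}.

\begin{prop}\label{pr:lik}
Let $g_n$ be real step functions on $[0,T]$ with $\int g_n\,dt=1$ and $\|\hat g_n\|\to\sigma_T$. Then $\hat\theta_T=\lim\int_0^Tg_n\,dX$ exists in mean square. If $\sigma_T=0$, then $\hat\theta_T=\theta$ a.s. Otherwise the likelihood function is
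\[
L(\theta)=\exp\bigl\{\sigma_T^{-2}(\theta\hat\theta_T-\theta^2/2)\bigr\},
\]
and $\hat\theta_T$ is the MLE. The process $\hat\theta_T-\theta$ has the law of $W(\sigma_T^2)$, where $W$ is a Wiener process, and $\sigma_T^2\downarrow\mu(\{0\})$ as $T\to\infty$.
\end{prop}

\begin{proof}
The variables $\int g_n\,dB$ converge to the element $\xi_T$ of least norm in the closure of the affine set $\{\int g\,dB:\int g\,dt=1\}$. Hence $\hat\theta_T=\theta+\xi_T$ and
\[
\ME\xi_T\int_0^T g\,dB=\sigma_T^2\int_0^T g\,dt .
\]
In particular $\ME\xi_TB_t=\sigma_T^2t$, and the Cameron--Martin formula gives $L(\theta)$. The same identity gives $\ME\xi_S\xi_T=\sigma_T^2$ for $S\le T$. Finally, $\mu(\{0\})\le\sigma_T^2\le T^{-2}\ME B_T^2\to\mu(\{0\})$ by dominated convergence.
\end{proof}

We always take a separable version of $\hat\theta_T$. It is strongly consistent exactly when $\mu(\{0\})=0$. If the function $h_T$ of \citet{MRS17} exists, then $\int h_T\,dB=\xi_T/\sigma_T^2$, because both sides have covariance $t$ with $B_t$. So $\hat\theta_T$ is their estimator.

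\subsection{Assumptions on the noise}

Let $f$ be the density of the absolutely continuous part of $\mu$, and recall that $F(r)=\mu([-r,r])$.

\begin{assumption}\label{a1}
There are $r_0\in(0,1]$ and $A<\infty$ such that $f>0$ a.e.\ on $[-r_0,r_0]$ and
\[
\cE(r):=\frac1{2r}\int_{-r}^r\log\frac{F(r)}{2rf(\lambda)}\,d\lambda\le A,\qquad 0<r\le r_0 .
\]
\end{assumption}

\begin{assumption}\label{a2}
For some $\beta>0$ and all $t>0$, $F(tr)/F(r)\to t^\beta$ as $r\downarrow0$.
\end{assumption}

\begin{assumption}\label{a3}
$\log I_T(1)=o(T)$ as $T\to\infty$.
\end{assumption}

Assumption~\ref{a1} is the $A_\infty$ condition imposed only on small intervals centered at zero. The quantity $\cE$ is an interval version of the entropy function of \citet{Bes}.

\begin{remark}\label{rem:suff}
Suppose that Assumption~\ref{a2} holds and $f(\lambda)\ge cF(|\lambda|)/|\lambda|$ near zero. By Potter's bounds \citep[Theorem~1.5.6]{BGT}, the integrand in $\cE(r)$ is at most $C+C\log(r/|\lambda|)$, so Assumption~\ref{a1} holds. In particular, both assumptions hold if near zero $\mu$ has a density that varies regularly with index $\beta-1$, since then $F(r)\sim2rf(r)/\beta$ by Karamata's theorem.

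Assumption~\ref{a3} holds for every nondeterministic noise, that is, whenever
\begin{equation}\label{eq:krein}
S:=\int_\R\frac{\log f(\lambda)}{\pi(1+\lambda^2)}\,d\lambda>-\infty .
\end{equation}
Indeed, $\hat g$ is bounded and analytic in $\C_+$, so the Poisson and Jensen inequalities give $\log|\hat g(i)|^2+S\le\log(\|\hat g\|^2/\pi)$. Thus $I_T(1)$ is even bounded.
\end{remark}

Define the rescaled measures $\mu_s(E)=\mu(E/s)/F(1/s)$.

\begin{lemma}\label{l:doubling}
Under Assumption~\ref{a1} there are $1<q<Q$ and $\gamma>0$ such that, for $0<r\le r_0$, $s\ge1/r_0$ and $R\ge1$,
\begin{gather}
\int_{-r}^r\log^+\frac{F(r)}{2rf}\,d\lambda\le2r(A+1),\label{eq:logplus}\\
qF(r/2)\le F(r)\le QF(r/2),\label{eq:doubling}\\
F(1/s)\ge cs^{-\gamma},\qquad \mu_s([-R,R])\le CR^\gamma.\label{eq:poly}
\end{gather}
In particular, $\mu(\{0\})=0$.
\end{lemma}

\begin{proof}
The inequality $\log^+u\le\log u+1/u$ gives \eqref{eq:logplus}. If $E\subset[-r,r]$ has Lebesgue measure $r$, then by Jensen's inequality
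\[
\log\frac{2\mu(E)}{F(r)}\ge\frac1r\int_E\log\frac{2rf}{F(r)}\,d\lambda\ge-2(A+1).
\]
Taking for $E$ the interval $[-r/2,r/2]$ and its complement in $[-r,r]$, we get \eqref{eq:doubling}. Iteration of \eqref{eq:doubling}, together with $F(r)\le Cr^2$ for $r\ge r_0$, gives \eqref{eq:poly} with $\gamma=\max(2,\log_2Q)$.
\end{proof}

By \eqref{eq:poly}, every sequence $s\to\infty$ has a subsequence along which $\mu_s$ converges vaguely to a nonzero measure. Along it, the integrals of continuous rapidly decreasing functions converge as well. Assumption~\ref{a2} says that the only limit is
\[
d\nu_\beta=\tfrac\beta2|\lambda|^{\beta-1}d\lambda .
\]

The extremal problem for $\nu_\beta$ has a known solution. With $J_p$ denoting the Bessel function, put
\begin{gather*}
\phi_\beta(t)=\frac{(t(1-t))^{(\beta-1)/2}}{\mathrm B\bigl(\frac{\beta+1}2,\frac{\beta+1}2\bigr)},\qquad 0<t<1,\\
\Phi_\beta(z)=e^{-iz/2}\hat\phi_\beta(z)=\Gamma(1+\beta/2)\,(4/z)^{\beta/2}J_{\beta/2}(z/2).
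\end{gather*}
The entire functions of exponential type at most $1/2$ that belong to $L_2(\nu_\beta)$ form a Hilbert space whose reproducing kernel at $0$ is $\Phi_\beta/c_\beta$. This is the description of homogeneous de Branges spaces in \citet{dB} and \citet{HV}, rescaled from type $1$ to type $1/2$. Hence every $\Phi$ in this space satisfies
\begin{equation}\label{eq:extremal}
\int|\Phi|^2d\nu_\beta\ge c_\beta|\Phi(0)|^2,
\end{equation}
with equality exactly for the multiples of $\Phi_\beta$.

Let $\cD$ be the set of Fourier transforms of functions in $C_c^\infty(-\frac12,\frac12)$. Fix $\chi\in\cD$ with $\chi(0)=1$. If $\Phi$ is the Fourier transform of a function in $L_1[-\frac12,\frac12]$, then
\begin{equation}\label{eq:smooth}
\Phi((1-\eps)z)\,\chi(\eps z)\in\cD,\qquad 0<\eps<1 .
\end{equation}
If also $\Phi\in L_2(\nu_\beta)$, these functions converge to $\Phi$ in $L_2(\nu_\beta)$ as $\eps\to0$, since dilations are strongly continuous in that space.

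\subsection{Properties of the estimator}

Assumption~\ref{a1} is in force throughout this subsection. Put
\[
\cP_T=\{e^{-iTz/2}\hat g(z):g\in V_T\},\qquad
K_T(z)=\sup\{|G(z)|^2:G\in\cP_T,\ \|G\|\le1\}.
\]
Then $K_T(\bar z)=K_T(z)$, $K_T(0)=\sigma_T^{-2}$ and $K_T(iy)=e^{Ty}I_T(y)$. Taking for $g$ the indicator of $[0,1]$, we get
\begin{equation}\label{eq:Klow}
K_T(z)\ge c\,e^{Ty}(1-e^{-y})^2|z|^{-2},\qquad z\in\C_+,
\end{equation}
with $c$ independent of $T$. The identity $(e^{izt}-e^{i\zeta t})/(z-\zeta)=i\int_0^te^{izs}e^{i\zeta(t-s)}ds$ and Fubini's theorem show that
\begin{equation}\label{eq:division}
\frac{G(z)-G(\zeta)}{z-\zeta}\in\cP_T\qquad\text{for }G\in\cP_T,\ \zeta\in\C .
\end{equation}

We shall recover $K_T(0)$ from the logarithmic size of $K_T$ off the real line. This takes four lemmas. The first says that $\log K_T$ is nearly harmonic. It is a form of a standard property of de Branges spaces, proved here without assuming that the completion of $\cP_T$ is such a space.

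\begin{lemma}\label{l:harm}
Let $a\in\C_+$, $K_T(a)<\infty$, $b(z)=(z-a)/(z-\bar a)$ and $0<\rho<1$. There is $Z\in\cP_T$ such that
\[
|Z(z)|^2\le K_T(z)\le4(1-\rho)^{-2}|Z(z)|^2\qquad\text{whenever }|b(z)|\le\rho .
\]
\end{lemma}

\begin{proof}
In the completion of $\cP_T$, evaluation at $a$ is a nonzero multiple of the scalar product with a unit vector $k$. As a unit vector $Z\in\cP_T$ tends to $k$, the operator $PG=G(a)Z/Z(a)$ tends in norm to the orthogonal projection onto $k$. So we can choose $Z$ for which $P$ and $\mathrm{Id}-P$ have norms at most $M=2/(1+\rho)$. The first inequality holds because $\|Z\|=1$.

Let $G\in\cP_T$, $\|G\|\le1$. Put $G_0=G$ and $G_{j+1}=(G_j-PG_j)/b$. These functions lie in $\cP_T$ by \eqref{eq:division}. Since $|b|=1$ on $\R$, we have $\|G_j\|\le M^j$ and $PG_j=a_jZ$ with $|a_j|\le M^{j+1}$. For every $n$,
\[
G=Z\sum_{j<n}a_jb^j+b^nG_n .
\]
Thus $G-Z\sum_{j\ge0}a_jb^j$ is analytic in the disc $\{|b|<1/M\}$ and has a zero of infinite order at $a$, so it vanishes. For $|b(z)|\le\rho$ this gives $|G(z)|\le M(1-M\rho)^{-1}|Z(z)|=2(1-\rho)^{-1}|Z(z)|$.
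\end{proof}

The second lemma allows us to use test functions that do not belong to $\cP_T$.

\begin{lemma}\label{l:upper}
Let $\delta>0$, and let $\Psi$ be an entire function with $|\Psi(z)|\le Ce^{-x^2}$ for $|y|\le\delta$. Then
\[
\sigma_T|\Psi(0)|\le\|\Psi\|+\frac1{\pi\delta}\int_{|\im\zeta|=\delta}|\Psi(\zeta)|\,K_T(\zeta)^{-1/2}\,|d\zeta| .
\]
\end{lemma}

\begin{proof}
We may assume $\sigma_T>0$. There is $k\in L_2(\mu)$ with $\|k\|=1/\sigma_T$ such that the functional $\ell(G)=G(0)-\int G\bar k\,d\mu$ vanishes on $\cP_T$. Let $|\im\zeta|=\delta$ and $r_\zeta(\lambda)=1/(\zeta-\lambda)$; note that $\|r_\zeta\|\le C_\delta(1+|\zeta|)$. For $G\in\cP_T$ with $\|G\|\le1$, relation \eqref{eq:division} gives
\[
|G(\zeta)\,\ell(r_\zeta)|=|\ell(Gr_\zeta)|\le\frac{|G(0)|+\|k\|}{\delta}\le\frac2{\sigma_T\delta}.
\]
Hence $\sigma_T|\ell(r_\zeta)|\le2\delta^{-1}K_T(\zeta)^{-1/2}$. By Cauchy's formula and Fubini's theorem, $\ell(\Psi)=(2\pi i)^{-1}\int\Psi(\zeta)\ell(r_\zeta)\,d\zeta$, where the integral is over the boundary of the strip. It remains to use $|\Psi(0)|\le\|\Psi\|/\sigma_T+|\ell(\Psi)|$.
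\end{proof}

For the opposite estimate, consider the half-disc $D=\{|z|<r_0\}\cap\C_+$. The harmonic measure of its arc $\{r_0e^{i\alpha}\}$ at $z$ is $y\,p(z,\alpha)\sin\alpha\,d\alpha$, where
\[
p(z,\alpha)=\frac{2r_0(r_0^2-|z|^2)}{\pi|r_0e^{i\alpha}-z|^2\,|r_0e^{-i\alpha}-z|^2}.
\]
This function is continuous on $\{|z|<r_0\}\times[0,\pi]$. Put
\[
w_T(z)=\int_0^\pi\log^+\bigl(F(r_0)K_T(r_0e^{i\alpha})\bigr)\,p(z,\alpha)\sin\alpha\,d\alpha,\qquad|z|<r_0 .
\]

\begin{lemma}\label{l:lower}
With a constant $C$ independent of $T$,
\begin{align}
\log(F(r_0)K_T(z))&\le C/y+y\,w_T(z), && z\in D,\label{eq:la}\\
\log(F(y)K_T(iy))&\le C+y\,w_T(iy), && 0<y<r_0,\label{eq:lb}\\
\log(F(\rho)K_T(z))&\le C+2\rho\sup_{|\zeta|\le r_0/2}w_T(\zeta), && |z|\le\rho\le r_0/4.\label{eq:lc}
\end{align}
\end{lemma}

\begin{proof}
Let $G\in\cP_T$, $\|G\|\le1$ and $0<\rho\le r_0$. Put $\psi=\log^+(F(\rho)|G|^2)$ on $[-r_0,r_0]$ and $\psi=0$ elsewhere. For $\rho\le r\le r_0$ we have $\psi\le2rf|G|^2+\log^+\frac{F(r)}{2rf}$ a.e.\ on $[-r,r]$. By \eqref{eq:logplus} and a dyadic decomposition,
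\begin{equation}\label{eq:psi}
\int_{-r}^r\psi\,d\lambda\le2r(A+2),\qquad\int_{|\lambda|>r}\frac{\psi}{\lambda^2}\,d\lambda\le\frac Cr\qquad\text{for all }r\ge\rho .
\end{equation}
The function $\log|G|$ is subharmonic. On the diameter of $D$, the harmonic measure of $D$ is dominated by that of $\C_+$. The same applies to the lower half-disc. Therefore, for nonreal $z$ with $|z|<r_0$,
\begin{equation}\label{eq:twoconst}
\log(F(\rho)|G(z)|^2)\le\Pi(z)+|y|\,w_T(z),\qquad\Pi(z)=\frac1\pi\int\frac{|y|\,\psi(\lambda)}{|\lambda-z|^2}\,d\lambda .
\end{equation}
By \eqref{eq:psi}, $\Pi(z)\le C/|y|$ when $\rho=r_0$, and $\Pi(iy)\le C$ when $\rho=y$. This proves \eqref{eq:la} and \eqref{eq:lb}. For $|y|\le2\rho$, \eqref{eq:psi} also gives
\[
\int_{-2\rho}^{2\rho}\Pi(x+iy)\,dx\le\int_{-4\rho}^{4\rho}\psi\,d\lambda+C\rho^2\int_{|\lambda|>4\rho}\frac\psi{\lambda^2}\,d\lambda\le C\rho .
\]
Now \eqref{eq:lc} follows by averaging \eqref{eq:twoconst} over the disc of radius $\rho$ centered at $z$.
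\end{proof}

Define the \emph{effective observation times}
\[
\tau_T(y)=T+\frac{\log I_T(y)}y=\frac{\log K_T(iy)}y,\quad y>0,\qquad\Lambda_T=\tau_T(1).
\]
By \eqref{eq:Klow}, $\Lambda_T\ge T-C$.

\begin{lemma}\label{l:limit}
Let $I_T(1)<\infty$ for all $T$. Every sequence $T\to\infty$ has a subsequence along which
\[
\Lambda_T^{-1}\log K_T\to U\ \text{ in }\C_+,\qquad\Lambda_T^{-1}w_T\to w\ \text{ in }\{|z|<r_0\},
\]
locally uniformly. Here $U$ is positive and harmonic, $U(i)=1$, $w$ is continuous, and $U=yw$ in $D$. The number $\kappa=w(0)$ satisfies
\begin{equation}\label{eq:kappa}
\frac{\kappa}{1+y^2/r_0^2}\le\frac{U(iy)}y\le\kappa,\qquad y>0 .
\end{equation}
In particular, $1\le\kappa\le1+r_0^{-2}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:harm} with $a=i$. On the disc $\{|b|\le\rho\}$ we have $y\ge(1-\rho)/2$ and $|z|\le2/(1-\rho)$. So \eqref{eq:Klow} gives $|Z|^2\ge c(1-\rho)^6$ there. The function $h=\log|Z|^2-\log(c(1-\rho)^6)$ is thus harmonic and nonnegative on this disc, and
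\[
|h-\log K_T|\le C\log\frac2{1-\rho}.
\]
Since $\log K_T(i)=\Lambda_T\to\infty$, Harnack's compactness theorem and a diagonal argument with $\rho\uparrow1$ give a harmonic limit $U\ge0$ with $U(i)=1$. It is positive by the minimum principle.

For $z\in\C_+$ with $|z|\le1$, take $\rho=(1+|b(z)|)/2$. Then $1-\rho\ge y/4$, and Harnack's inequality $h(z)\le2h(i)/(1-\rho)$ gives, for large $T$,
\[
\log K_T(z)\le\frac Cy\Bigl(\Lambda_T+\log\frac2y\Bigr).
\]
By dominated convergence, $\Lambda_T^{-1}\log^+(F(r_0)K_T(r_0e^{i\alpha}))\sin\alpha$ tends to $U(r_0e^{i\alpha})\sin\alpha$ in $L_1(0,\pi)$. Hence $\Lambda_T^{-1}w_T$ converges locally uniformly to
\[
w(z)=\int_0^\pi U(r_0e^{i\alpha})\,p(z,\alpha)\sin\alpha\,d\alpha .
\]
From \eqref{eq:la} we get $U\le yw$ in $D$. Conversely, take continuous boundary data on $\partial D$ that have compact support in the open arc and lie between $0$ and $U$ there. By the minimum principle, $U$ dominates their harmonic extension. Letting the data increase to $U$ on the arc, we get $U\ge yw$.

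Thus $U$ vanishes continuously on $(-r_0,r_0)$, and its Herglotz representation gives
\[
\frac{U(iy)}y=a_0+\int_{|t|\ge r_0}\frac{d\eta(t)}{t^2+y^2}
\]
with $a_0\ge0$ and a positive measure $\eta$. The left side tends to $\kappa$ as $y\downarrow0$. Since $(1+y^2/r_0^2)^{-1}\le t^2/(t^2+y^2)\le1$ for $|t|\ge r_0$, we obtain \eqref{eq:kappa}.
\end{proof}

We can now prove the main result. The sign $\asymp$ means that the ratio of the two sides is bounded away from $0$ and $\infty$ for large $T$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{a1} hold. If $I_T(1)=\infty$ for some $T$, then $\sigma_T=0$ for all large $T$. Otherwise the likelihood function exists for every $T$, and the variance of the MLE has the following properties.
\begin{enumerate}[(i)]
\item $\sigma_T^2\asymp F(1/\Lambda_T)$. In particular, $\sigma_T^2\asymp F(1/T)$ under Assumption~\ref{a3}.
\item Under Assumption~\ref{a2}, for every $y>0$,
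\[
\Bigl(1+\frac{y^2}{r_0^2}\Bigr)^{-\beta}\le\liminf_{T\to\infty}\frac{\sigma_T^2}{c_\beta F(1/\tau_T(y))}\le\limsup_{T\to\infty}\frac{\sigma_T^2}{c_\beta F(1/\tau_T(y))}\le1 .
\]
\item Under Assumption~\ref{a2}, the relation $\sigma_T^2\sim c_\beta F(1/T)$ holds if and only if Assumption~\ref{a3} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
If $I_T(1)=\infty$, then $K_T=\infty$ at all nonreal points, by Lemma~\ref{l:harm}. Lemma~\ref{l:upper} with $\Psi(z)=e^{-nz^2}$, $n\to\infty$, gives $\sigma_T^2\le\mu(\{0\})=0$. Since $\sigma_T$ is nonincreasing, this proves the first assertion.

Now let $I_T(1)<\infty$ for all $T$. It suffices to prove the asymptotic bounds along some subsequence of an arbitrary sequence $T\to\infty$. Take a subsequence from Lemma~\ref{l:limit} and put $\tau=\kappa\Lambda_T$. We may assume that $\mu_\tau\to\nu$ vaguely.

\emph{Upper bound.} Let $\Phi\in\cD$, $\Phi(0)=1$. Then $|\Phi(z)|\le Ce^{a|y|/2}$ for some $a\in(0,1)$. Fix $a'\in(a,1)$, and choose $r\in(0,r_0/2)$ such that $w>a'\kappa$ on the square $|x|,|y|\le r$. Then choose $\delta\in(0,r)$ with
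\[
a\delta/2+\delta^2<\min(a'\delta/2,\ r^2/2).
\]
We apply Lemma~\ref{l:upper} to $\Psi(z)=\Phi(\tau z)e^{-\tau z^2}$. On the lines $|y|=\delta$,
\[
|\Psi(z)|\le C\exp\{\tau(a\delta/2+\delta^2-x^2)\}.
\]
For $|x|\le r$ and large $T$, Lemma~\ref{l:limit} gives $K_T(z)\ge e^{a'\tau\delta}$. For $|x|>r$ we have $|\Psi(z)|\le Ce^{-\tau x^2/2}$, and $K_T(z)^{-1/2}\le C|z|$ by \eqref{eq:Klow}. Therefore $\sigma_T\le\|\Phi(\tau\,\cdot)\|+O(e^{-c\tau})$. In view of \eqref{eq:poly},
\begin{equation}\label{eq:up}
\limsup\frac{\sigma_T^2}{F(1/\tau)}\le\int|\Phi|^2d\nu<\infty .
\end{equation}

\emph{Lower bound.} Inequality \eqref{eq:lc} with $z=0$ and $\rho=1/\tau$ gives $F(1/\tau)K_T(0)\le C$. Together with \eqref{eq:up} and \eqref{eq:doubling}, this proves (i). By monotonicity, $\sigma_T>0$ for every $T$.

\emph{The constant.} Let Assumption~\ref{a2} hold, so that $\nu=\nu_\beta$. Approximating $\Phi_\beta$ as in \eqref{eq:smooth}, we see that the upper limit in \eqref{eq:up} is at most $c_\beta$.

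For the reverse inequality we use a normal family argument, in the spirit of \citet{Lub}. Choose $G_T\in\cP_T$ with $\|G_T\|\le1$ and $|G_T(0)|^2\sim\sigma_T^{-2}$. Put
\[
Y_T(z)=F(1/\tau)^{1/2}G_T(z/\tau),\qquad\text{so that}\quad\int|Y_T|^2d\mu_\tau\le1 .
\]
By \eqref{eq:lc} with $\rho=(1+|z|)/\tau$ and the monotonicity of $F$, we have $\log|Y_T(z)|\le C(1+|z|)$ whenever $1+|z|\le r_0\tau/4$. Along a further subsequence, $Y_T$ converges locally uniformly to an entire function $Y$ of exponential type, and $\int|Y|^2d\nu_\beta\le1$. For fixed $y\ge1$, \eqref{eq:lb} gives
\[
\log|Y_T(\pm iy)|^2\le C+y\,w_T(iy/\tau)/\tau\to C+y .
\]
The function $(Y(z)-Y(0))/z$ belongs to $L_2(\R)$. By the Paley--Wiener theorem its type is determined by its growth along the imaginary axis, so $Y$ has type at most $1/2$. Now \eqref{eq:extremal} gives $\lim F(1/\tau)/\sigma_T^2=|Y(0)|^2\le1/c_\beta$. Thus, along the subsequence,
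\begin{equation}\label{eq:subseq}
\sigma_T^2\sim c_\beta F\bigl(1/(\kappa\Lambda_T)\bigr).
\end{equation}
Since $\tau_T(y)\sim\Lambda_TU(iy)/y$, the ratio in (ii) tends to $(U(iy)/(\kappa y))^\beta$. So (ii) follows from \eqref{eq:kappa}.

\emph{The criterion.} Under Assumption~\ref{a3} we have $\Lambda_T\sim T$, and \eqref{eq:Klow} gives $U(z)\ge y$. The nonnegative harmonic function $U-y$ vanishes at $i$, hence everywhere. So $\kappa=1$, and \eqref{eq:subseq} becomes \eqref{eq:rate}. If Assumption~\ref{a3} fails, then $\Lambda_T\ge(1+\eps)T$ along some sequence, for some $\eps>0$. Along it, (ii) with $y=1$ gives $\limsup\sigma_T^2/F(1/T)\le c_\beta(1+\eps)^{-\beta}$.
\end{proof}

The two bounds in (ii) merge as $y\downarrow0$. So the exact constant is determined by the exponential growth rates of $I_T(y)$ even when Assumption~\ref{a3} fails; see Example~\ref{ex:band}.

\begin{corollary}\label{c:lil}
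Under Assumptions~\ref{a1}--\ref{a3}, for either choice of the sign,
\[
\limsup_{T\to\infty}\frac{\pm(\hat\theta_T-\theta)}{\sqrt{2c_\beta F(1/T)\log\log T}}=1\quad\text{a.s.}
\]
The same holds when $T$ runs through the integers.
\end{corollary}

\begin{proof}
By Proposition~\ref{pr:lik} we may replace $\hat\theta_T-\theta$ by $W(\sigma_T^2)$. By \eqref{eq:rate}, $\log\log\sigma_T^{-2}\sim\log\log T$. The upper bound is then Khinchin's law for $W$ at zero.

For the lower bound, fix an integer $M\ge2$ and put $s_n=\sigma^2_{M^n}$, so that $s_{n+1}/s_n\to M^{-\beta}$. Apply the Borel--Cantelli lemma to the independent variables $W(s_n)-W(s_{n+1})$, and the upper bound to $W(s_{n+1})$. This gives
\[
\limsup_{n\to\infty}\frac{\pm W(s_n)}{\sqrt{2s_n\log n}}\ge\sqrt{1-M^{-\beta}}-M^{-\beta/2}\quad\text{a.s.}
\]
Let $M\to\infty$.
\end{proof}

\subsection{Efficiency of weighted means}

For a real $\phi\in L_1[0,1]$ with $\int\phi\,dt=1$, consider the unbiased estimator
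\[
\tilde\theta_T=\frac1T\int_0^T\phi(t/T)\,dX_t .
\]
We say that it is defined if there are $g_n\in V_T$ that tend to $T^{-1}\phi(\cdot/T)$ in $L_1$ and for which $\int g_n\,dX$ converges in mean square. Then $\tilde\theta_T$ is that limit, and
\[
\var\tilde\theta_T=\|\Phi(T\,\cdot)\|^2,\qquad\Phi(z)=e^{-iz/2}\hat\phi(z).
\]
We call the weight $\phi$ \emph{efficient} if $\tilde\theta_T$ is defined for all large $T$ and $\sigma_T^2/\var\tilde\theta_T\to1$. For power-type densities, the efficiency of beta weights goes back to \citet{Ade}. The main point of the next theorem is the converse.

\begin{theorem}\label{th:weights}
Let Assumption~\ref{a1} hold. An efficient weight exists if and only if Assumptions~\ref{a2} and~\ref{a3} hold and
\begin{equation}\label{eq:tail}
\int_{|\lambda|>1}|\lambda|^{-1-\beta}d\mu<\infty .
\end{equation}
In that case the only efficient weight is $\phi_\beta$.
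\end{theorem}

\begin{proof}
\emph{Sufficiency.} On the real line, $|\Phi_\beta(\lambda)|^2\le C(1+|\lambda|)^{-1-\beta}$. By \eqref{eq:tail} and dominated convergence, the approximations \eqref{eq:smooth} show that $\tilde\theta_T$ is defined for $\phi=\phi_\beta$. We have $\var\tilde\theta_T/F(1/T)=\int|\Phi_\beta|^2d\mu_T$. The region $|\lambda|>T$ contributes $O(T^{-1-\beta}/F(1/T))=o(1)$. Potter's bounds give $\mu_T([-R,R])\le CR^{\beta+1/2}$ for $1\le R\le T$, so the region $R<|\lambda|\le T$ contributes $O(R^{-1/2})$ uniformly in $T$. Hence the integral tends to $\int|\Phi_\beta|^2d\nu_\beta=c_\beta$, and Theorem~\ref{th:main}(iii) applies.

\emph{Necessity.} Let $\phi$ be efficient. Then $\sigma_T>0$ for all $T$. The test function $\chi(Tz)$ and \eqref{eq:poly} give $\sigma_T^2\le CF(1/T)$. Hence $\|\Phi(T\,\cdot)\|^2\le C_0F(1/T)$ for some $C_0$ and all large $T$. If $G\in\cD$ and $G(0)=0$, then $\|\Phi(T\,\cdot)+aG(T\,\cdot)\|^2\ge\sigma_T^2$ for all $a\in\C$. Minimizing over $a$, we get
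\[
\Bigl|\int G(T\lambda)\overline{\Phi(T\lambda)}\,d\mu\Bigr|^2\le\|G(T\,\cdot)\|^2\bigl(\|\Phi(T\,\cdot)\|^2-\sigma_T^2\bigr)=o\bigl(F(1/T)^2\bigr).
\]
Let $\cC$ be the set of symmetric locally finite measures $\nu$ such that, for all $t>0$,
\begin{enumerate}[(a)]
\item $q\,\nu([-t,t])\le\nu([-2t,2t])\le Q\,\nu([-t,t])$;
\item $\int|\Phi(t\lambda)|^2d\nu\le C_0\,\nu([-1/t,1/t])$;
\item $\int G(t\lambda)\overline{\Phi(t\lambda)}\,d\nu=0$ for all $G\in\cD$ with $G(0)=0$.
\end{enumerate}
This is a convex cone, invariant under dilations. It is vaguely closed. Indeed, (a) passes to the limit at continuity radii and extends by right continuity, (b) passes by semicontinuity, and (c) by the polynomial growth bound that follows from (a). By the same reasoning, \eqref{eq:doubling}, \eqref{eq:poly} and the two estimates above with $T=ts$ show that $\cC$ contains every limit point of $\mu_s$, $s\to\infty$.

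We first identify $\phi$. The set $\cC_1=\{\nu\in\cC:\int e^{-\lambda^2}d\nu=1\}$ is nonempty, convex and vaguely compact. Dilation by $e^u$ followed by normalization defines a continuous flow $S_u$ on $\cC_1$. By the Schauder--Tychonoff theorem, the fixed point sets of $S_{2^{-n}}$ are nonempty. They are compact and decreasing, so some $\nu$ is fixed by the whole flow. For this $\nu$, the monotone function $\nu([-t,t])/\nu([-1,1])$ is multiplicative in $t$. It therefore equals $t^\beta$, and $\beta>0$ by (a). Thus $\nu_\beta\in\cC$.

By (b), $\Phi\in L_2(\nu_\beta)$. Approximating $\Phi-\Phi_\beta$ as in \eqref{eq:smooth} and using (c), we find that $\Phi$ is orthogonal to $\Phi-\Phi_\beta$ in $L_2(\nu_\beta)$. So $\int|\Phi|^2d\nu_\beta\le c_\beta$, and the equality case of \eqref{eq:extremal} gives $\Phi=\Phi_\beta$. Hence $\phi=\phi_\beta$.

Next we show that every $\nu\in\cC$ is a multiple of $\nu_\beta$. The Hankel transform
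\[
\mathcal Hu(\lambda)=\int_0^\infty u(t)\,\Phi_\beta(t\lambda)\,t^{\beta+1}dt
\]
is a topological automorphism of the space of even Schwartz functions, and $\mathcal H^{-1}$ is a constant multiple of $\mathcal H$ \citep[see][]{Tri}. Condition (c) with $G(z)=z^2\chi(\eps z/t)$, $0<\eps\le t$, gives
\[
\int\lambda^2\chi(\eps\lambda)\,\Phi_\beta(t\lambda)\,d\nu=0 .
\]
Let $u\in C_c^\infty(\R\setminus\{0\})$ be even. Integrating over $t>0$ against $u(t)t^{\beta+1}dt$ and letting $\eps\to0$, we get $\int\lambda^2\mathcal Hu\,d\nu=0$. So the even tempered distribution $u\mapsto\int\lambda^2\mathcal Hu\,d\nu$ is supported at $0$, and it is a finite linear combination of the functionals $u^{(2j)}(0)$. By the inversion formula, $u^{(2j)}(0)$ is a constant multiple of $\int\mathcal Hu(\lambda)|\lambda|^{2j+\beta+1}d\lambda$. Since $\nu(\{0\})=0$ by (a), it follows that
\[
d\nu=P(\lambda^2)\,|\lambda|^{\beta-1}d\lambda
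\]
for a polynomial $P$. As $\int_1^\infty\lambda J_{\beta/2}(\lambda)^2d\lambda=\infty$, condition (b) forces $P$ to be constant.

Therefore $\mu_s\to\nu_\beta$, which is Assumption~\ref{a2}. By lower semicontinuity,
\[
\liminf\frac{\sigma_T^2}{F(1/T)}=\liminf\int|\Phi_\beta|^2d\mu_T\ge c_\beta .
\]
The upper limit is at most $c_\beta$ by Theorem~\ref{th:main}(ii) and the bound $\Lambda_T\ge T-C$. So Assumption~\ref{a3} holds by Theorem~\ref{th:main}(iii). Finally, $\var\tilde\theta_T$ is bounded on $[T_0,2T_0]$ for large $T_0$. The asymptotics of the Bessel function gives $\int_{T_0}^{2T_0}|\Phi_\beta(T\lambda)|^2dT\ge c|\lambda|^{-1-\beta}$ for $|\lambda|\ge1$, and \eqref{eq:tail} follows by integration with respect to $\mu$.
\end{proof}

Condition \eqref{eq:tail} is automatic for $\beta\ge1$, and $\phi_1=1$. This gives the following criterion.

\begin{corollary}\label{c:mean}
Under Assumption~\ref{a1}, the estimator $X_T/T$ is asymptotically efficient if and only if $F(r)/r$ varies slowly at zero and Assumption~\ref{a3} holds.
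\end{corollary}

\subsection{Examples}

\begin{example}
Let $\ME B_t^2=\int t^{2H}m(dH)$, where $m$ is a nonzero finite measure with compact support in $(0,1)$. This includes all finite sums of independent fractional Brownian motions. Let $H_*$ be the largest point of the support. The spectral density
\[
f(\lambda)=\frac1{2\pi}\int\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{1-2H}\,m(dH)
\]
satisfies \eqref{eq:krein}. The measures $T^{2H}m(dH)/\ME B_T^2$ concentrate at $H_*$ as $T\to\infty$, so $f$ varies regularly at zero with index $1-2H_*$. By Remark~\ref{rem:suff}, Assumptions~\ref{a1}--\ref{a3} hold with $\beta=2-2H_*$. The duplication and reflection formulas turn \eqref{eq:rate} into
\[
\sigma_T^2\sim\frac{2H_*\,\Gamma(3-2H_*)\,\Gamma(H_*+\frac12)}{\Gamma(\frac32-H_*)}\cdot\frac{\ME B_T^2}{T^2}.
\]
For a single fractional Brownian motion this agrees with the exact formula of \citet{NVV}. If $m$ is Lebesgue measure on an interval, the last factor is equivalent to $T^{2H_*-2}/(2\log T)$, which is not a pure power.
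\end{example}

\begin{example}
Let $\partial_s\partial_t\ME B_sB_t=(1+|t-s|)^{-1}$. Then
\[
f(\lambda)=\frac1\pi\int_0^\infty\frac{se^{-s}}{s^2+\lambda^2}\,ds\sim\frac1\pi\log\frac1{|\lambda|},\qquad\lambda\to0,
\]
and \eqref{eq:krein} holds. Hence $\sigma_T^2\sim2T^{-1}\log T$. By Corollary~\ref{c:mean}, $X_T/T$ is asymptotically efficient, although the spectral density is unbounded.
\end{example}

\begin{example}[Sharpness of Assumption~\ref{a1}]\label{ex:sharp}
Let $\beta>0$, and let $\omega\colon(0,1]\to[1,\infty)$ tend to infinity at zero. We construct a noise that satisfies \eqref{eq:krein} and
\[
F(r)\sim r^\beta,\qquad\cE(r)\le C+\omega(r),\qquad\liminf_{T\to\infty}\frac{\sigma_T^2}{F(1/T)}=0 .
\]
Thus Assumptions~\ref{a2} and~\ref{a3} hold, but even the order in \eqref{eq:rate} is wrong.

Take for $\chi\in\cD$ the Fourier transform of a probability density of Gevrey order less than $2$, so that $|\chi(\lambda)|\le\min(1,Ce^{-\sqrt{|\lambda|}})$. Put
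\[
x_{n,j}=\frac1n\Bigl(1+\frac1n\Bigr)^j,\qquad G_n(z)=\chi(z)\prod_{j\ge0}\Bigl(1-\frac{z^2}{x_{n,j}^2}\Bigr).
\]
The product is bounded by $\exp(C_n\log^2(2+|z|))$, so $G_n\in\cD$ by the Paley--Wiener theorem. Also $G_n(0)=1$, and $|G_n|\le1$ on $[-1/n,1/n]$. Choose $R_n$ among the points $x_{n,j}$ so large that $\int_{|\lambda|\ge R_n}|G_n|^2d\nu\le1/n$ for every measure with $\nu([-r,r])\le(2r)^\beta$, $r>0$. Choose $\eps_n\in(0,1)$ with $\eps_n\int|G_n|^2d\nu_\beta\le1/n$. Finally, let $T_n$ grow so fast that the blocks $[1/(nT_n),R_n/T_n)$ are disjoint subsets of $(0,1)$ and
\[
\log(1/\eps_n)\min\bigl(1,R_n/(T_nr)\bigr)\le2^{-n}\omega(r),\qquad0<r\le1 .
\]
This is possible because $\omega(r)\to\infty$ as $r\to0$.

Start from the measure that equals $\nu_\beta$ on $[-1,1]$ and has density $\frac\beta2\lambda^{-2}$ outside. In the $n$th block, move the fraction $1-\eps_n$ of the measure on each interval $[x_{n,j}/T_n,x_{n,j+1}/T_n)$ to its left endpoint. Do the same symmetrically for $\lambda<0$, and call the result $\mu$.

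We have $r^\beta\le F(r)\le(1+1/n)^\beta r^\beta$ in the $n$th block, $F(r)=r^\beta$ elsewhere in $(0,1]$, and $F(r)\le(2r)^\beta$ for all $r$. The density has been multiplied by $\eps_n$ on the $n$th block. So $\cE(r)\le C+\omega(r)$, and \eqref{eq:krein} holds. The function $G_n(T_n\lambda)$ vanishes at the atoms of the $n$th block. Therefore
\[
T_n^\beta\sigma_{T_n}^2\le T_n^\beta\|G_n(T_n\,\cdot)\|^2\le(2/n)^\beta+2/n\to0 .
\]
\end{example}

\section{Estimation by discrete observations}\label{sec:discr}

Let $X$ be observed at the points $1,\dots,N$. A general step $h$ is covered by passing to $X_{ht}/h$. In this section $\mu$ denotes the spectral measure on $(-\pi,\pi]$ of the stationary sequence $\Delta B_k=B_k-B_{k-1}$. The functions $f$, $F$ and Assumptions~\ref{a1} and~\ref{a2} refer to this measure. We suppose that Assumption~\ref{a1} holds, so that the covariance matrix $\Gamma^{(N)}$ of $(\Delta B_k)_{k=1}^N$ is nonsingular.

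\subsection{Reduction to continuous observations}

Put
\[
K^{(N)}(z)=\max\Bigl\{|P(z)|^2:\ \deg P<N,\ \int|P(e^{i\lambda})|^2d\mu\le1\Bigr\},
\]
and $I^{(N)}(y)=K^{(N)}(e^{-y})$. With $\mathbf 1=(1,\dots,1)^\top$, the MLE and its variance are
\[
\hat\theta^{(N)}=\frac{\mathbf 1^\top(\Gamma^{(N)})^{-1}(X_k-X_{k-1})_{k=1}^N}{\mathbf 1^\top(\Gamma^{(N)})^{-1}\mathbf 1},\qquad\var\hat\theta^{(N)}=\frac1{I^{(N)}(0)},
\]
see \citet{MRS17}. As in Proposition~\ref{pr:lik}, the sequence $\hat\theta^{(N)}-\theta$ has the law of $W(\var\hat\theta^{(N)})$.

The $2\pi$-periodic extension $\tilde\mu$ of $\mu$ is the spectral measure of an auxiliary continuous-time noise. Let $\tilde I_T(y)$ be the corresponding information.

\begin{lemma}\label{l:periodic}
For all $N\ge1$ and $y\ge0$, $\tilde I_N(y)=I^{(N)}(y)\int_0^1e^{-2yu}du$.
\end{lemma}

\begin{proof}
For $g\in V_N$ and $0<u<1$, put $P_u(z)=\sum_{k=0}^{N-1}g(u+k)z^k$. Then $\hat g(\lambda+2\pi j)=\int_0^1e^{2\pi iju}e^{i\lambda u}P_u(e^{i\lambda})\,du$. By Parseval's identity,
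\[
\int_\R|\hat g|^2d\tilde\mu=\int_0^1\!\!\int|P_u(e^{i\lambda})|^2\,d\mu\,du .
\]
Also $\hat g(iy)=\int_0^1e^{-yu}P_u(e^{-y})\,du$. The Cauchy--Schwarz inequality gives the upper bound for $\tilde I_N(y)$. It is attained for $P_u=e^{-yu}P$, where $P$ is extremal for $K^{(N)}(e^{-y})$.
\end{proof}

\subsection{Properties of the estimator}

In discrete time, Assumption~\ref{a3} can be expressed through the one-step prediction error
\[
d_N=\var(\Delta B_N\mid\Delta B_1,\dots,\Delta B_{N-1}).
\]

\begin{lemma}\label{l:pred}
We have $\log I^{(N)}(1)=O(N)$. Moreover, $\log I^{(N)}(1)=o(N)$ if and only if $d_N^{1/N}\to1$.
\end{lemma}

\begin{proof}
The number $d_N$ is the least squared norm of a monic polynomial of degree $N-1$. Reversing the coefficients, we get $K^{(N)}(0)=1/d_N$. Let $Z$ be an extremal polynomial for $K^{(N)}(0)$. Its orthogonal complement consists of the polynomials $zP$ with $\deg P<N-1$. Hence
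\[
|Z(z)|^2\le K^{(N)}(z)\le|Z(z)|^2+|z|^2K^{(N)}(z).
\]
Since $K^{(N)}\ge1/\ME B_1^2$, the function $\log(\frac43|Z|^2\ME B_1^2)$ is harmonic and nonnegative for $|z|\le1/2$. There it differs from $\log K^{(N)}$ by a bounded amount. By Harnack's inequality,
\[
1+\log^+I^{(N)}(1)\asymp1+\log^+(1/d_N).
\]
Both $I^{(N)}(1)$ and $1/d_N$ are bounded below, so the second assertion follows.

For the first, note that $\int_{-r_0}^{r_0}\log|e^{i\lambda}-a|\,d\lambda\ge-C$ uniformly in $a\in\C$. Thus $\int_{-r_0}^{r_0}\log(|P(e^{i\lambda})|^2f)\,d\lambda\ge-CN$ for every monic $P$ of degree $N-1$. Jensen's inequality gives $\log d_N\ge-CN$.
\end{proof}

\begin{theorem}\label{th:discr}
Under Assumption~\ref{a1}, $\var\hat\theta^{(N)}\asymp F(1/N)$. Let Assumption~\ref{a2} hold as well. Then the bounds of Theorem~\ref{th:main}(ii) hold for $\var\hat\theta^{(N)}$ with $\tau_N(y)=N+y^{-1}\log I^{(N)}(y)$, and
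\[
\var\hat\theta^{(N)}\sim c_\beta F(1/N)\quad\text{if and only if}\quad d_N^{1/N}\to1 .
\]
When these equivalent conditions hold, $\hat\theta^{(N)}$ obeys the law of the iterated logarithm of Corollary~\ref{c:lil}.
\end{theorem}

\begin{proof}
The measures $\mu$ and $\tilde\mu$ coincide near zero. By Lemma~\ref{l:periodic}, $\tilde I_T(1)<\infty$ for all $T$, $\var\hat\theta^{(N)}=1/\tilde I_N(0)$, and $\log\tilde I_N(y)=\log I^{(N)}(y)+O(1)$. Since $\tilde I_T(y)$ is monotone in $T$, each of the two conditions in Theorem~\ref{th:main}(iii) holds for real $T$ if it holds for integer $T$. All the assertions now follow from Theorem~\ref{th:main} and Corollary~\ref{c:lil} applied to $\tilde\mu$, together with Lemma~\ref{l:pred} and \eqref{eq:doubling}.
\end{proof}

The condition $d_N^{1/N}\to1$ is regularity on the unit circle in the sense of \citet{StT}. By the Erd\H{o}s--Tur\'an criterion, it holds whenever $f>0$ almost everywhere. Our last example shows how the constant changes when it fails.

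\begin{example}\label{ex:band}
Let $\mu$ satisfy Assumptions~\ref{a1} and~\ref{a2} and be concentrated on $[-a,a]$, $0<a<\pi$, with $f>0$ a.e.\ on this interval. Such a measure is regular on the corresponding arc. So the uniform norm on the arc and the $L_2(\mu)$ norm of polynomials of degree less than $N$ differ by a factor $e^{o(N)}$ \citep[Chapters~3 and~4]{StT}. By the Bernstein--Walsh inequality and its asymptotic sharpness, $(2N)^{-1}\log K^{(N)}$ tends to the Green function of the complement of the arc with pole at infinity. For $0<x<1$ this function equals
\[
g(x)=\log\frac{1-x+\sqrt{x^2-2x\cos a+1}}{2\sin(a/2)} .
\]
Hence $\tau_N(y)/N\to1+2g(e^{-y})/y$, which tends to $1/\sin(a/2)$ as $y\downarrow0$. Theorem~\ref{th:discr} gives
\[
\var\hat\theta^{(N)}\sim c_\beta\sin^\beta(a/2)\,F(1/N).
\]
For a density equal to a power times a continuous function, this case is covered by \citet{DT}.
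\end{example}

\end{document}
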